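# Halpern-Type Iterations for Demicontractive Multivalued Mappings Whose Fixed Points Are Isolated in Their Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jailoka and Suantai gave a Halpern-type algorithm for a split null point problem coupled with a fixed point problem in Hilbert spaces. Their mapping $T$ is multivalued and demicontractive, $I-T$ is demiclosed at zero, and $Tp=\{p\}$ at every fixed point. We study the same algorithm when, at each solution $p$, the set $Tp$ is only assumed to be finite, or compact with $p$ as an isolated point. The solution set need then be neither convex nor connected. We prove that a bounded orbit with vanishing residuals converges strongly if and only if it is slowly oscillating, and that this is automatic when the solution set is boundedly compact. Consequently, Halpern's iteration with weights $1/(n+1)$ and Nadler's selection converges strongly for every finitely valued nonexpansive self-mapping of a bounded closed convex subset of a Hilbert space. For demicontractive mappings in finite dimensions, with nearest point selection and the original parameter ranges, one endpoint among the solutions suffices for global convergence. Two counterexamples show that neither the isolation condition nor, in infinite dimensions, slow oscillation can be omitted from the criterion.

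**Mathematics Subject Classification.** 47H04, 47H09, 47H10, 47J25.

**Keywords.** Halpern iteration, endpoint condition, finitely valued mappings, demicontractive multivalued mappings, split null point problems.

## 1. Introduction

In what follows, $\mathcal H$, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces and $I$ is the identity. The letter $C$ denotes a nonempty closed convex subset of $\mathcal H$ or $\mathcal H_1$. The weights $\alpha_n$ always satisfy
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_{n=1}^\infty\alpha_n=\infty .$$

Let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear, and let $B_1$ and $B_2$ be maximal monotone operators on $\mathcal H_1$ and $\mathcal H_2$. The *split null point problem* of Byrne et al. [4] asks for a point of
$$\Omega:=\{x\in B_1^{-1}0: Ax\in B_2^{-1}0\}.$$
Jailoka and Suantai [10] added a demicontractive multivalued mapping $T$ on $C\supset\operatorname{dom}B_1$, and looked for a point of $\Theta:=F(T)\cap\Omega$, where $F(T)=\{p:p\in Tp\}$. Their algorithm, modeled on that of Halpern [7], starts from $u,x_1\in C$ and reads
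$$\begin{cases}
y_n=J^{B_1}_{\lambda_n}\big(x_n+\gamma A^*(J^{B_2}_{\lambda_n}-I)Ax_n\big),\\
u_n=(1-\delta)y_n+\delta z_n,\qquad z_n\in Ty_n,\\
x_{n+1}=\alpha_nu+(1-\alpha_n)u_n .
\end{cases}\tag{1.1}$$
For suitable parameters they proved that $x_n\to P_\Theta u$, provided that $\Theta\neq\emptyset$, $I-T$ is demiclosed at zero, and $T$ satisfies the *endpoint condition*: $Tp=\{p\}$ for all $p\in F(T)$.

This condition has accompanied anchored methods for multivalued mappings at least since Pietramala [15]. Jung [11] asked, for the implicit scheme, whether it can be omitted. A common substitute is to impose the hypotheses on the best approximation operator $P_T$, as in Shahzad and Zegeye [17] and in [10, Corollary 3.2]. But $P_T$ satisfies the endpoint condition itself, so both approaches force $F(T)$ to be convex [10, Lemma 2.6]. They exclude a mapping as simple as $Tx=\{P_{C_1}x,P_{C_2}x\}$, where $C_1,C_2$ are closed convex sets with a nonconvex union.

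Iterations without an anchor have been studied for mappings assembled from finitely many single-valued branches. Tam [18] and Dao and Tam [5] proved local convergence near endpoints. Zaslavski [20] proved global convergence on boundedly compact domains when all branches have a common fixed point. In these works a local Fejér inequality traps the iterates near a strong cluster point. An anchor destroys this argument: since $\sum\alpha_n=\infty$, it can pull the iterates out of any small neighborhood. The usual argument for Halpern's iteration is also unavailable, because it needs the limit to be known in advance.

We ask whether (1.1) still converges when "$Tp$ has one element" is weakened to "$Tp$ has finitely many elements". Some restriction on $z_n$ is unavoidable, as the constant mapping $Tx=\{0,1\}$ shows. We keep the other hypotheses of [10] and assume only that $Tp\setminus\{p\}$ is compact for each $p\in\Theta$. No decomposition into branches is required. In Sect. 3 we prove the following.

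* A bounded orbit with $x_n-y_n\to0$ and $y_n-z_n\to0$ converges strongly to a solution if and only if it is slowly oscillating. This always happens when $\Theta$ is boundedly compact (Theorem 3.2).
* If one solution is an endpoint, then every orbit converges strongly to a solution in each of two situations. In the first, the selection is of Nadler type, $\lambda_n$ is constant, and the weights are regular, for instance $1/(n+1)$ (Theorem 3.3). In the second, the selection is a nearest point and $T$ is hemicompact (Theorem 3.4).

In Sect. 4 we deduce that Wittmann's theorem [19], for the weights $1/(n+1)$, extends to all finitely valued nonexpansive self-mappings of a bounded $C$ when Nadler's selection is used. This needs no endpoint and no compactness of $C$. We know of no published convergence theorem for (1.1) that allows a nonconvex solution set. Sect. 5 contains the examples and counterexamples.

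## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The nonempty closed bounded subsets of $C$ form the family $CB(C)$, and the nonempty compact subsets form $K(C)$. The Pompeiu–Hausdorff metric is denoted by $H$. A set is *boundedly compact* if its bounded subsets are relatively compact. A point $p$ is an *endpoint* of $T$ if $Tp=\{p\}$, and
$$P_T(x):=\{z\in Tx:\|x-z\|=d(x,Tx)\}.$$

**Definition 2.1.** A mapping $T:C\to CB(C)$ is

(i) *nonexpansive* if $H(Tx,Ty)\le\|x-y\|$ for all $x,y\in C$;

(ii) *$k$-demicontractive*, where $0\le k<1$, if $F(T)\ne\emptyset$ and
$$H(Tx,Tp)^2\le\|x-p\|^2+k\,d(x,Tx)^2\qquad(x\in C,\ p\in F(T));$$

(iii) *hemicompact* if every bounded sequence $\{v_j\}\subset C$ with $d(v_j,Tv_j)\to0$ has a strongly convergent subsequence.

We call $I-T$ *demiclosed at zero* if $v_j\rightharpoonup v$ and $d(v_j,Tv_j)\to0$ imply $v\in F(T)$.

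In finite dimensions every mapping is hemicompact. By a theorem of Lami Dozo [12], $I-T$ is demiclosed at zero whenever $T:C\to K(C)$ is nonexpansive.

**Definition 2.2.** The mapping $T$ satisfies the *isolation condition* at $q\in F(T)$ if $Tq\setminus\{q\}$ is compact, possibly empty. Equivalently, $Tq$ is compact and $q$ is an isolated point of it. We then put
$$r(q):=\tfrac12\,d\big(q,Tq\setminus\{q\}\big)\in(0,\infty].$$

The condition holds whenever $Tq$ is finite, and $r(q)=\infty$ exactly when $q$ is an endpoint. We never assume a positive lower bound for $r$.

In the basic estimate [10, (3.5)], the endpoint condition enters only through the identity $\|z-q\|=d(z,Tq)$. The next lemma localizes that identity.

**Lemma 2.3.** *Let $T$ satisfy the isolation condition at $q$. If $v_j\rightharpoonup p$ and $\|p-q\|<r(q)$, then $\|v_j-q\|=d(v_j,Tq)$ for all large $j$.*

*Proof.* We may assume that $D=Tq\setminus\{q\}$ is nonempty. For $w\in D$,
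$$\|v_j-w\|^2-\|v_j-q\|^2=\|w-q\|^2-2\langle v_j-q,w-q\rangle .$$
Since $D$ is compact, the right side converges uniformly on $D$. Its limit is at least
$$\|w-q\|\big(\|w-q\|-2\|p-q\|\big)\ge4r(q)\big(r(q)-\|p-q\|\big)>0.\qquad\square$$

Recall from [2] that the resolvent $J^B_\lambda=(I+\lambda B)^{-1}$ of a maximal monotone operator and its complement $I-J^B_\lambda$ are firmly nonexpansive. Moreover, the graph of $B$ is sequentially closed under weak convergence in the first variable and strong convergence in the second. Put
$$Y_\lambda:=I-J^{B_2}_\lambda,\qquad V_\lambda:=I-\gamma A^*Y_\lambda A,\qquad U_\lambda:=J^{B_1}_\lambda V_\lambda ,$$
so that $y_n=U_{\lambda_n}x_n$ in (1.1). The following facts are essentially contained in [4, 10].

**Lemma 2.4.** *Let $A\neq0$, $0<\gamma<2/\|A\|^2$ and $\Omega\ne\emptyset$.*

(i) *Each $U_\lambda$ is nonexpansive. There is $\sigma>0$, independent of $\lambda$, such that*
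$$\|U_\lambda x-q\|^2\le\|x-q\|^2-\sigma\big(\|x-U_\lambda x\|^2+\|Y_\lambda Ax\|^2\big)\qquad(x\in\mathcal H_1,\ q\in\Omega).$$

(ii) *If $\inf_j\mu_j>0$, $v_j\rightharpoonup p$ and $v_j-U_{\mu_j}v_j\to0$, then $p\in\Omega$.*

*Proof.* (i) Firm nonexpansiveness of $Y_\lambda$ gives
$$\|V_\lambda x-V_\lambda x'\|^2\le\|x-x'\|^2-\gamma(2-\gamma\|A\|^2)\|Y_\lambda Ax-Y_\lambda Ax'\|^2 .$$
Hence $U_\lambda$ is nonexpansive. Take $x'=q$, for which $Y_\lambda Aq=0$. The assertion follows on combining the result with
$$\|U_\lambda x-q\|^2\le\|V_\lambda x-q\|^2-\|V_\lambda x-U_\lambda x\|^2$$
and $\|x-U_\lambda x\|\le\gamma\|A\|\|Y_\lambda Ax\|+\|V_\lambda x-U_\lambda x\|$.

(ii) By (i), $Y_{\mu_j}Av_j\to0$, and so $V_{\mu_j}v_j-U_{\mu_j}v_j\to0$. Now pass to the limit in
$$\mu_j^{-1}Y_{\mu_j}Av_j\in B_2\big(J^{B_2}_{\mu_j}Av_j\big),\qquad \mu_j^{-1}(V_{\mu_j}v_j-U_{\mu_j}v_j)\in B_1(U_{\mu_j}v_j).\qquad\square$$

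The next notion comes from Tauberian theory; see [8].

**Definition 2.5.** Put $t_1=0$ and $t_{n+1}=t_n+\alpha_n$. A sequence $\{x_n\}$ is *slowly oscillating* if $\|x_{m_j}-x_{n_j}\|\to0$ whenever $m_j\ge n_j\to\infty$ and $t_{m_j}-t_{n_j}\to0$.

Strongly convergent sequences are slowly oscillating, and so are sequences with $\|x_{n+1}-x_n\|=O(\alpha_n)$. We call the weights *regular* if
$$\alpha_n=\frac1{n+b}\ \text{ for some }b>0,\qquad\text{or}\qquad\limsup_{n\to\infty}\Big|\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big|<1.\tag{2.1}$$
The second case includes $2/(n+2)$ and $(n+1)^{-\theta}$ with $0<\theta<1$. The estimates below are variants of those of Lieder [13] and Sabach and Shtern [16].

**Lemma 2.6.** *Let the weights be regular, and let $\{x_n\}$ be a bounded sequence with $x_{n+1}=\alpha_nu+(1-\alpha_n)u_n$ and $\|u_{n+1}-u_n\|\le\|x_{n+1}-x_n\|$ for all $n$. Then $\|x_{n+1}-x_n\|=O(\alpha_n)$.*

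*Proof.* Translate so that $u=0$, and put $s_n=\|x_{n+1}-x_n\|$.

Suppose first that $\alpha_n=1/m$ with $m=n+b$. Then $u_n=c_nx_{n+1}$, where $c_n=m/(m-1)$, and
$$s_n^2\ge\|u_{n+1}-u_n\|^2=c_nc_{n+1}s_{n+1}^2+(c_{n+1}-c_n)\big(c_{n+1}\|x_{n+2}\|^2-c_n\|x_{n+1}\|^2\big).$$
Multiplication by $(m-1)m$ gives
$$m(m+1)s_{n+1}^2-c_{n+1}\|x_{n+2}\|^2\le(m-1)m\,s_n^2-c_n\|x_{n+1}\|^2 .$$
Thus the right side is nonincreasing in $n$, and $(m-1)m\,s_n^2$ is bounded.

In the second case, choose $\theta<1$ with $|1/\alpha_{n+1}-1/\alpha_n|\le\theta$ for large $n$, and let $M=\sup_n\|u_n\|<\infty$. From $s_{n+1}\le(1-\alpha_{n+1})s_n+M|\alpha_{n+1}-\alpha_n|$ we obtain, for large $n$,
$$\frac{s_{n+1}}{\alpha_{n+1}}\le\big(1-(1-\theta)\alpha_n\big)\frac{s_n}{\alpha_n}+M\theta\alpha_n\le\max\Big\{\frac{s_n}{\alpha_n},\frac{M\theta}{1-\theta}\Big\}.\qquad\square$$

## 3. Main Results

We first prove a convergence principle for anchored sequences that are only locally Fejér monotone. The passage to limit paths, and the use of a Lyapunov function with few critical values, are borrowed from stochastic approximation; see Benaïm [3]. There is no limiting differential equation here. Its place is taken by (3.5), a local form of the evolution variational inequality of [1].

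Given a recursion $x_{n+1}=\alpha_nu+(1-\alpha_n)u_n$, call an index $n$ *good for $q$* if $\|u_n-q\|\le\|x_n-q\|$. For such an index,
$$\|x_{n+1}-q\|\le(1-\alpha_n)\|x_n-q\|+\alpha_n\|u-q\|,\tag{3.1}$$
$$\|x_{n+1}-q\|^2\le(1-\alpha_n)\|x_n-q\|^2+2\alpha_n\langle u-q,x_{n+1}-q\rangle,\tag{3.2}$$
$$\|x_{n+1}-q\|^2\le(1-\alpha_n)\|x_n-q\|^2+\alpha_n\big(\|u-q\|^2-\|x_{n+1}-u\|^2\big).\tag{3.3}$$
The first is the triangle inequality. The second follows from $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$. For the third, expand the square of the convex combination and use $\|x_{n+1}-u\|^2\le(1-\alpha_n)\|u_n-u\|^2$.

**Proposition 3.1.** *Let $\{x_n\}\subset\mathcal H$ be bounded, with $x_{n+1}=\alpha_nu+(1-\alpha_n)u_n$ and $x_{n+1}-x_n\to0$. Let $W$ be its set of weak cluster points. Suppose that for each $q\in W$ there is $r(q)>0$ with the following property:*

(L) *if $n_j\to\infty$, $x_{n_j}\rightharpoonup p$ and $\|p-q\|<r(q)$, then $n_j$ is good for $q$ for all large $j$.*

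*Then the following are equivalent:*

(a) *$\{x_n\}$ converges strongly;*

(b) *$\{x_n\}$ is slowly oscillating;*

(c) *$W$ is relatively compact in norm.*

*Proof.* Clearly (a) implies (c).

**(c) implies (b).** Put $d_n=d(x_n,W)$, so that $d_{n+1}-d_n\to0$. We first show that $d_n\to0$.

Suppose not. Then there are $c>0$ and indices $m_j>n_j\to\infty$ such that
$$d_{n_j}\to c,\qquad \min_{n_j\le n\le m_j}d_n\to c,$$
and either $t_{m_j}-t_{n_j}\to\infty$ or $\liminf_j d_{m_j}>c$. Indeed, if $d_n$ converges, take its limit for $c$ and arrange the first alternative. Otherwise choose $\liminf d_n<c<c'<\limsup d_n$, take $m_j\to\infty$ with $d_{m_j}>c'$, and let $n_j$ be the last earlier index with $d_{n_j}\le c$.

Along a subsequence, $x_{n_j}\rightharpoonup p\in W$. By (c), the relation
$$\|x_{n_j}-q\|^2=\|x_{n_j}-p\|^2+\|p-q\|^2+o(1)$$
holds uniformly for $q\in W$. Hence $\|x_{n_j}-p\|\to c$.

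Let $l_j$ be the first index $l\in[n_j,m_j)$ that either is not good for $p$ or satisfies $2\langle u-p,x_{l+1}-p\rangle>c^2/2$. If there is none, put $l_j=m_j$. By (3.2), for large $j$,
$$\|x_{l_j}-p\|^2\le\frac{c^2}2+e^{-(t_{l_j}-t_{n_j})}\Big(\|x_{n_j}-p\|^2-\frac{c^2}2\Big).\tag{3.4}$$
Along a further subsequence $x_{l_j}\rightharpoonup q\in W$, and then
$$c^2\le\liminf_j\|x_{l_j}-q\|^2\le c^2-\|p-q\|^2 .$$
So $q=p$. By (L), and since $x_{l_j+1}\rightharpoonup p$, we must have $l_j=m_j$ for large $j$. Now (3.4) gives $\limsup d_{m_j}^2\le c^2/2$ under the first alternative and $\limsup d_{m_j}\le c$ under the second. Both are impossible. Thus $d_n\to0$, and $\{x_n\}$ is relatively compact.

Next let $m_j\ge n_j\to\infty$ with $t_{m_j}-t_{n_j}\to0$. It suffices to treat a subsequence along which $x_{n_j}\to p$. Let $l_j$ be the first index in $[n_j,m_j)$ that is not good for $p$, or $m_j$ if there is none. By (3.1),
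$$\|x_{l_j}-p\|\le\|x_{n_j}-p\|+(t_{m_j}-t_{n_j})\|u-p\|\to0 .$$
By (L), $l_j=m_j$ for large $j$. This proves (b).

**(b) implies (a).** We proceed in four steps.

*Step 1: limit paths.* Put $X(t)=x_n$ for $t_n\le t<t_{n+1}$. By (b),
$$\omega(h):=\limsup_{s\to\infty}\ \sup_{|s'-s|\le h}\|X(s')-X(s)\|\longrightarrow0\qquad(h\downarrow0).$$
Given $s_j\to\infty$, a diagonal argument yields a subsequence along which the limits
$$X(s_j+t)\rightharpoonup p(t)\in W,\qquad\|X(s_j+t)-u\|^2\to E(t)$$
exist for all rational $t$. Since $\omega(h)\to0$, they exist for all $t\in\mathbb R$. For the same reason $p$ is norm continuous, $E$ is continuous, and $X(s_j+\tau_j)\rightharpoonup p(t)$ whenever $\tau_j\to t$. We call $p$ a *limit path*. The function
$$\rho(t):=E(t)-\|p(t)-u\|^2=\lim_j\|X(s_j+t)-p(t)\|^2$$
is nonnegative, bounded and continuous. For every $q$,
$$\|X(s_j+t)-q\|^2\to\varphi_q(t):=\|p(t)-q\|^2+\rho(t).$$

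Suppose that $q\in W$ and $\|p(t)-q\|<r(q)$ for all $t\in[a,b]$. Then, for large $j$, every $n$ for which $[t_n,t_{n+1})$ meets $[s_j+a,s_j+b]$ is good for $q$. Otherwise, along a subsequence, offending indices would occur at times $s_j+\tau_j$ with $\tau_j\to t\in[a,b]$, contrary to (L). Summing (3.3) and using dominated convergence, we get
$$\varphi_q(b)-\varphi_q(a)\le\int_a^b\big(\|u-q\|^2-E(t)-\varphi_q(t)\big)\,dt.\tag{3.5}$$

*Step 2: compactness.* Fix $a\in\mathbb R$. For small $h>0$ we may apply (3.5) with $q=p(a)$ and $b=a+h$. The integrand is continuous and equals $-2\rho(a)$ at $t=a$. Therefore
$$\rho(a+h)-\rho(a)\le-2h\rho(a)+o(h).$$
The continuous function $e^{2t}\rho(t)$ thus has nonpositive upper right Dini derivative everywhere, so it is nonincreasing. It is nonnegative and tends to $0$ as $t\to-\infty$. Hence $\rho\equiv0$ for every limit path.

Taking $s_j=t_{n_j}$, we see that every subsequence of $\{x_n\}$ has a strongly convergent subsequence. So $W$ is compact. It is also connected, because $x_{n+1}-x_n\to0$.

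*Step 3: rest points.* Now $E(t)=\|p(t)-u\|^2$. With $q=p(a)$, inequality (3.5) gives
$$\|p(b)-p(a)\|^2\le\int_a^b\big(E(a)-E(t)\big)\,dt\tag{3.6}$$
for all $b>a$ sufficiently close to $a$.

It follows that $E$ is nonincreasing. For if $a'<b'$ and $E(a')<E(b')$, then (3.6) fails at the last point $a\in[a',b']$ with $E(a)=E(a')$. It also follows that $p$ is constant on any interval on which $E$ is constant, since $p$ is then continuous and locally constant to the right.

Let $Z$ be the set of points $v\in W$ such that some limit path equals $v$ on a nondegenerate interval. By (3.5),
$$\|v-u\|^2+\|v-q\|^2\le\|q-u\|^2\qquad\text{if }v\in Z,\ q\in W,\ \|v-q\|<r(q).$$
If $v,q\in Z$ and $\|v-q\|<\min\{r(v),r(q)\}$, we may add this inequality to the one with $v$ and $q$ interchanged, and we get $v=q$. Hence for each $i\in\mathbb N$ the set $\{v\in Z:r(v)>1/i\}$ is a $1/i$-separated subset of the compact set $W$. So $Z$ is at most countable.

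*Step 4: conclusion.* Suppose that $\|x_n-u\|^2$ does not converge. Choose $c<c'$ strictly between its lower and upper limits, with $c\notin\{\|v-u\|^2:v\in Z\}$. Take $m_j\to\infty$ with $\|x_{m_j}-u\|^2>c'$, and let $n_j$ be the last earlier index with $\|x_{n_j}-u\|^2\le c$. Then $\|x_{n_j}-u\|^2\to c$. By (b), there is $h>0$ such that $t_{m_j}-t_{n_j}>h$ for large $j$.

A limit path for $s_j=t_{n_j}$ has $E(0)=c$ and $E\ge c$ on $[0,h]$. By Step 3 it is constant on $[0,h]$. Thus $p(0)\in Z$, contrary to the choice of $c$.

So $\|x_n-u\|$ converges. Then $E$ is constant along every limit path, and Step 3 gives $W=Z$. A nonempty connected metric space that is at most countable is a singleton. Together with Step 2, this proves (a). $\square$

For the rest of this section we assume the following.

(C1) $A:\mathcal H_1\to\mathcal H_2$ is a nonzero bounded linear operator, $B_1$ and $B_2$ are maximal monotone, and $\operatorname{dom}B_1\subset C$.

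(C2) $T:C\to CB(C)$ is $k$-demicontractive, $I-T$ is demiclosed at zero, $\Theta\ne\emptyset$, and $T$ satisfies the isolation condition at every point of $\Theta$.

(C3) $0<\gamma<2/\|A\|^2$, $0<\delta\le1-k$ and $\inf_n\lambda_n>0$.

An *orbit* is a sequence $\{x_n\}$ generated by (1.1) from $u,x_1\in C$. Its *residual* is
$$g_n:=\|x_n-y_n\|+\|y_n-z_n\|.$$

**Theorem 3.2.** *Assume* (C1)–(C3). *For an orbit with arbitrary selections $z_n\in Ty_n$, the following are equivalent:*

(a) *it converges strongly to a point of $\Theta$;*

(b) *it is bounded and slowly oscillating, and $g_n\to0$;*

(c) *it is bounded, its set of weak cluster points is relatively compact in norm, and $g_n\to0$.*

*If $\Theta$ is boundedly compact, then every bounded orbit with $g_n\to0$ satisfies* (a). *Whenever* (a) *holds, the limit $x^*$ satisfies*
$$\langle u-x^*,q-x^*\rangle\le0\qquad\text{for all }q\in\Theta\text{ with }\|x^*-q\|<r(q).\tag{3.7}$$

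Under the endpoint condition $r\equiv\infty$, and (3.7) says that $x^*=P_\Theta u$.

*Proof.* If $x_n\to x^*\in\Theta$, then $y_n\to x^*$ by Lemma 2.4, and $u_n\to x^*$. Hence $\delta(z_n-y_n)=u_n-y_n\to0$. So (a) implies (b) and (c).

Next, suppose that $q\in\Theta$ and $\|z_n-q\|=d(z_n,Tq)$. Then
$$\|z_n-q\|^2\le H(Ty_n,Tq)^2\le\|y_n-q\|^2+k\|y_n-z_n\|^2 .$$
Expanding $\|u_n-q\|^2$ as in [10, (3.5)] and using Lemma 2.4, we obtain
$$\|u_n-q\|^2\le\|x_n-q\|^2-\sigma\|x_n-y_n\|^2-\delta(1-k-\delta)\|y_n-z_n\|^2.\tag{3.8}$$
In particular, $n$ is good for $q$.

Now let the orbit be bounded, with $g_n\to0$. Then $x_{n+1}-x_n\to0$. By Lemma 2.4(ii) and demiclosedness, the set $W$ of weak cluster points lies in $\Theta$. If $x_{n_j}\rightharpoonup p$, then $z_{n_j}\rightharpoonup p$, so Lemma 2.3 and (3.8) give property (L). By Proposition 3.1, each of (b) and (c) implies (a). If $\Theta$ is boundedly compact, then (c) holds because $W$ is a bounded subset of $\Theta$.

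Finally, let $x_n\to x^*\in\Theta$, and let $q$ be as in (3.7). By Lemma 2.3 and (3.8), all large $n$ are good for $q$. Hence (3.3) gives
$$\|x_{n+1}-q\|^2-\|x_n-q\|^2\le\alpha_n\big(-2\langle u-x^*,q-x^*\rangle+o(1)\big).$$
Since $\sum\alpha_n=\infty$, inequality (3.7) follows. $\square$

We now verify the criterion for two selection rules. The first is
$$\|u_{n+1}-u_n\|\le\|y_{n+1}-y_n\|\qquad(n\in\mathbb N).\tag{3.9}$$
If $T$ is nonexpansive with compact values, then (3.9) holds for the selection of Nadler [14], which requires $\|z_{n+1}-z_n\|\le H(Ty_{n+1},Ty_n)$. More generally, suppose that $T_\delta:=(1-\delta)I+\delta T$ is nonexpansive with compact values. Then (3.9) holds if $u_{n+1}$ is a point of $T_\delta y_{n+1}$ nearest to $u_n$.

**Theorem 3.3.** *Assume* (C1)–(C3). *Let $\lambda_n$ be constant, let the weights be regular in the sense of* (2.1), *and let the orbit satisfy* (3.9).

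(i) *If the orbit is bounded and $x_n-y_n\to0$, then it converges strongly to a point of $\Theta$.*

(ii) *If $\Theta$ contains an endpoint of $T$, then both hypotheses of* (i) *hold.*

*Proof.* Since $U_\lambda$ is nonexpansive, (3.9) gives $\|u_{n+1}-u_n\|\le\|x_{n+1}-x_n\|$. If the orbit is bounded, Lemma 2.6 shows that it is slowly oscillating and that $u_n-x_n\to0$.

(i) We have $\delta(z_n-y_n)=u_n-y_n\to0$. So $g_n\to0$, and Theorem 3.2 applies.

(ii) For an endpoint $q\in\Theta$, inequality (3.8) holds for every $n$. By (3.1) the orbit is bounded. Therefore $u_n-x_n\to0$, and
$$\sigma\|x_n-y_n\|^2\le\|x_n-q\|^2-\|u_n-q\|^2\to0.\qquad\square$$

The second rule is $z_n\in P_T(y_n)$, as in [10, Corollary 3.2]. Here $P_T$ is not assumed to be demicontractive, and the weights need not be regular.

**Theorem 3.4.** *Assume* (C1)–(C3) *with $\delta<1-k$. Let $T$ be hemicompact, and let $z_n\in P_T(y_n)$ for all $n$. Then the orbit converges strongly to a point of $\Theta$ in each of the following cases:*

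(i) *the orbit is bounded and $\liminf_n g_n=0$;*

(ii) *$\Theta$ contains an endpoint of $T$;*

(iii) *$\Theta$ is bounded, and $d(x_1,\Theta)$ and $\sup_n\alpha_n$ are smaller than a positive constant depending only on the operators and on $u,\gamma,\delta,\inf_n\lambda_n$.*

*Proof.* The set $\Theta$ is closed, and it is boundedly compact by hemicompactness. For $q\in\Theta$,
$$\|y_n-z_n\|=d(y_n,Ty_n)\le\|y_n-q\|+H(Ty_n,Tq)\le2\|y_n-q\|+\sqrt k\,\|y_n-z_n\|.$$
Since $\|y_n-q\|\le\|x_n-q\|$, it follows that
$$g_n\le L\|x_n-q\|,\qquad L:=2+\frac2{1-\sqrt k}.\tag{3.10}$$
If $\|x_n-q\|<r(q)/(L+1)$, then $\|z_n-q\|<r(q)$, so $q$ is a point of $Tq$ nearest to $z_n$. Put $\kappa=\frac12\min\{\sigma,\delta(1-k-\delta)\}>0$. For such $n$, (3.8) yields
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-\kappa g_n^2+\alpha_n\|u-q\|^2.\tag{3.11}$$

We construct a trapping neighborhood. Let $D$ be a closed ball meeting $\Theta$, and let $\varepsilon>0$. Cover the compact set $\Theta\cap D$ by finitely many open balls $B(q_i,\varepsilon_i)$, where
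$$q_i\in\Theta\cap D,\qquad 2\varepsilon_i\le\min\{\varepsilon,r(q_i)/(L+1)\}.$$
Put $O=\bigcup_iB(q_i,\varepsilon_i)$ and $O'=\bigcup_iB(q_i,2\varepsilon_i)$.

There is $\eta>0$, independent of $x_1$, the selections and the weights, such that $x_n\in D$ and $g_n<\eta$ imply $x_n\in O$. Otherwise there would be $v_j\in D\setminus O$ and $\mu_j\ge\inf_n\lambda_n$ with
$$v_j-U_{\mu_j}v_j\to0,\qquad d(U_{\mu_j}v_j,TU_{\mu_j}v_j)\to0 .$$
By hemicompactness, demiclosedness and Lemma 2.4(ii), a subsequence would converge to a point of $(\Theta\cap D)\setminus O$, which is empty.

Choose $\bar\alpha>0$ with $\bar\alpha\|u-q_i\|^2\le\min\{\kappa\eta^2,3\varepsilon_i^2\}$ for all $i$. We claim that
$$x_n\in D\cap O'\ \text{ and }\ \alpha_n\le\bar\alpha\quad\Longrightarrow\quad x_{n+1}\in O'.\tag{3.12}$$
If $g_n\ge\eta$, take $i$ with $x_n\in B(q_i,2\varepsilon_i)$; then (3.11) gives $\|x_{n+1}-q_i\|\le\|x_n-q_i\|$. If $g_n<\eta$, take $i$ with $x_n\in B(q_i,\varepsilon_i)$; then (3.11) gives $\|x_{n+1}-q_i\|^2<4\varepsilon_i^2$. This proves (3.12).

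(i) Let $D$ contain the orbit. The orbit visits $O$ infinitely often, so by (3.12) it eventually stays in $O'$. By (3.10), $\limsup g_n\le L\varepsilon$. Since $\varepsilon$ is arbitrary, $g_n\to0$, and Theorem 3.2 applies.

(ii) For an endpoint $q\in\Theta$, inequalities (3.1) and (3.11) hold for all $n$. The first gives boundedness, and the second gives $\liminf g_n=0$. So (i) applies.

(iii) Take $\varepsilon=1$, and let $D$ contain the $1$-neighborhood of $\Theta$. Then $O'\subset D$, and $O'$ is an open neighborhood of the compact set $\Theta$. If $x_1\in O'$ and $\sup_n\alpha_n\le\bar\alpha$, the orbit stays in $O'$ by (3.12).

Suppose that $\liminf g_n>0$. By (3.11), from some index on the orbit stays in one ball $B(q_i,2\varepsilon_i)$, and $\|x_n-q_i\|^2$ decreases by at least a fixed positive amount at each step. This is impossible, so (i) applies. $\square$

*Remark 3.5.* The endpoint in part (ii) of Theorem 3.3 cannot simply be deleted. Take $\mathcal H_1=\mathcal H_2=C=\mathbb R$, $A=I$, $B_2=0$ and $Tx=\{0,1\}$, and let $B_1$ be the normal cone operator of $\{0\}$. Then $\Theta=\{0\}$. The selection $z_n=1$ satisfies (3.9), but $x_n\to\delta\notin\Theta$.

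## 4. Problems Deduced from the Main Results

We write $i_C$ for the indicator function of $C$, so that $J^{\partial i_C}_\lambda=P_C$.

### 4.1. The Fixed Point Problem

Without the split constraint, no endpoint is needed.

**Theorem 4.1.** *Let $T:C\to K(C)$ be nonexpansive. Suppose that every fixed point $p$ is an isolated point of $Tp$, as is the case when $T$ has finite values. Let $u,x_1\in C$ and $\delta\in(0,1]$, let the weights be regular, and let*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big((1-\delta)x_n+\delta z_n\big),\qquad z_n\in Tx_n,\tag{4.1}$$
*where $\|z_{n+1}-z_n\|\le\|x_{n+1}-x_n\|$ for all $n$. If $\{x_n\}$ is bounded, in particular if $C$ is bounded, then it converges strongly to a fixed point of $T$.*

The selection can always be made: take for $z_{n+1}$ a point of $Tx_{n+1}$ nearest to $z_n$.

*Proof.* By Lemma 2.6, $x_{n+1}-x_n\to0$, and hence $z_n-x_n\to0$. By Lami Dozo's theorem, $I-T$ is demiclosed at zero. So $F(T)\ne\emptyset$, and $T$ is $0$-demicontractive. Take $\mathcal H_1=\mathcal H_2=\mathcal H$, $A=I$, $B_1=\partial i_C$, $B_2=0$ and $\gamma=\lambda_n=1$. Then $y_n=x_n$ and $\Theta=F(T)$, and Theorem 3.3(i) applies. $\square$

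### 4.2. The Split Feasibility Problem with a Nonconvex Constraint

**Theorem 4.2.** *Let $\mathcal H_1$ be finite-dimensional, and let $A:\mathcal H_1\to\mathcal H_2$ be linear and nonzero. Let $C_1,\dots,C_m\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty closed convex sets. Put $S=\bigcup_iC_i$, and assume that $\Theta=S\cap A^{-1}(Q)\ne\emptyset$. For $0<\gamma<2/\|A\|^2$ and $0<\delta<1$, let*
$$y_n=x_n+\gamma A^*(P_Q-I)Ax_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)\big((1-\delta)y_n+\delta z_n\big),$$
*where $z_n$ is any point of $S$ nearest to $y_n$. Then $\{x_n\}$ converges to a point of $\Theta$ in each of the following cases:*

(i) *$\bigcap_iC_i$ meets $A^{-1}(Q)$;*

(ii) *$\Theta$ is bounded, and $d(x_1,\Theta)$ and $\sup_n\alpha_n$ are sufficiently small.*

*Proof.* Take $C=\mathcal H_1$, $B_1=0$, $B_2=\partial i_Q$ and $Tx=\{P_{C_1}x,\dots,P_{C_m}x\}$. This mapping is nonexpansive and has finite values. Moreover, $F(T)=S$, the points of $\bigcap_iC_i$ are endpoints, and $z_n\in P_T(y_n)$. Apply Theorem 3.4. $\square$

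Sparsity constraints are of this form, the $C_i$ being coordinate subspaces. The choices of $B_1$ and $B_2$ in [10, Sects. 4.2 and 4.3] likewise transfer Theorems 3.2–3.4 to split equilibrium and split minimization problems.

## 5. Examples

We first give two mappings that satisfy our hypotheses on $T$.

*Example 5.1.* (a) On $\mathbb R$, let
$$Tx=\{x-1,x+1\}\cup\big(2\mathbb Z\cap[x-1,x+1]\big).$$
This set has at most three elements. It consists of the values of the nonexpansive functions $x\mapsto\min\{x+1,\max\{x-1,2l\}\}$, $l\in\mathbb Z$, so $T$ is nonexpansive. There is no endpoint, and $F(T)=2\mathbb Z$. Since $F(T)$ has infinitely many components, $T$ is not a union of finitely many single-valued nonexpansive mappings.

(b) In the spirit of [10, Example 2.2], define on $\mathbb R^3$
$$T(a,b,c)=\{(a,0,-5c),\ (0,b,-5c)\}.$$
Here $F(T)$ is the union of the first two coordinate axes, and the origin is the only endpoint. For $x=(a,b,c)$ and $p\in F(T)$,
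$$H(Tx,Tp)^2\le\|x-p\|^2+24c^2\le\|x-p\|^2+\tfrac23\,d(x,Tx)^2 .$$
Thus $T$ is continuous and $\frac23$-demicontractive, although $H(Tx,T0)=5\|x\|$ on the third axis. Also, $T_\delta$ is nonexpansive for $\delta\le\frac13$.

In both cases $F(T)$ is not convex, so neither Theorem 3.1 nor Corollary 3.2 of [10] applies.

The next example shows that Theorems 3.2 and 4.1 fail, even in the plane, if each value may be a convergent sequence together with its limit.

*Example 5.2.* Identify $\mathbb R^2$ with $\mathbb C$. Fix $\delta\in(0,1]$ and put $b=2/\delta$, $u=0$ and $\alpha_n=1/(n+b)$. Define
$$x_1=1,\quad x_{n+1}=\Big(1+\frac{\mathrm i}n\Big)x_n,\quad u_n=\frac{x_{n+1}}{1-\alpha_n},\quad z_n=x_n+\frac{u_n-x_n}\delta .$$
The moduli $|x_n|$ increase to a finite limit, while the arguments increase by $\arctan(1/n)$. So the cluster set of $\{x_n\}$ is a circle. Moreover, $z_n-x_n\to0$. Put
$$Tx=x+\big(\{0\}\cup\{z_n-x_n:n\in\mathbb N\}\big).$$
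This mapping is nonexpansive with compact values, $F(T)=\mathbb C$, and $\{x_n\}$ satisfies (4.1).

It remains to check the selection rule. A direct computation gives $u_{n+1}-u_n=\mu_n(x_{n+1}-x_n)$, where
$$\mu_n=\Big(1+\frac{\mathrm i}n\Big)\Big(1-\frac b{(n+1)(n+b)}+\frac{\mathrm i\,n}{(n+b-1)(n+b)}\Big).$$
Thus $n^2(1-\operatorname{Re}\mu_n)\to b+1$ and $n\operatorname{Im}\mu_n\to2$. We have $z_{n+1}-z_n=\nu_n(x_{n+1}-x_n)$ with $\nu_n=1+(\mu_n-1)/\delta$, and
$$n^2\big(|\nu_n|^2-1\big)\to-\frac{2(b+1)}\delta+\frac4{\delta^2}=-\frac2\delta<0 .$$
Hence $|z_{n+1}-z_n|\le|x_{n+1}-x_n|$ for large $n$. Discard finitely many terms and renumber; the weights remain regular. All hypotheses of Theorem 4.1 then hold except the isolation condition, and the orbit diverges.

The last example shows that slow oscillation cannot be omitted from Theorem 3.2(b). It uses a curve that passes through infinitely many orthogonal directions, a device familiar from Genel and Lindenstrauss [6] and Hundal [9].

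*Example 5.3.* *On a separable Hilbert space there is a $0$-demicontractive mapping $T$, with $I-T$ demiclosed at zero and $Tq$ finite for every $q\in F(T)$, that has the following property. For $\delta=\frac12$ and suitable weights, some bounded orbit of* (4.1) *satisfies $z_n-x_n\to0$ and does not converge weakly.*

*An auxiliary mapping.* Let $\{e_j,f_j:j\in\mathbb N\}$ be an orthonormal basis. Divide the quarter circle from $e_j$ to $e_{j+1}$ into finitely many equal arcs, for each $j$. List the division points in order as $a_0=e_1,a_1,a_2,\dots$, and put $h_i=a_{i+1}-a_i$. Choose the subdivisions so fine that $\sum_i\|h_i\|^2\le10^{-4}$.

Let $K_i$ be the triangle with vertices $0,a_i,a_{i+1}$, and let $F=\bigcup_iK_i$. For $j\ge2$, let $R_j$ be the orthogonal projection onto $\operatorname{span}\{e_j,f_j\}$ followed by the rotation through $\pi/j$ from $e_j$ towards $f_j$. Put
$$T_0x=\{0\}\cup\{P_{K_i}x:i\ge0\}\cup\{R_jx:j\ge2\}.$$
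Since $P_{K_i}x\to0$ and $R_jx\to0$, the mapping $T_0$ has compact values. It is nonexpansive, $F(T_0)=F$, and $T_0q$ is finite for $q\in F$. By Lami Dozo's theorem, $I-T_0$ is demiclosed at zero. In particular, $F$ is weakly sequentially closed.

*The orbit.* Let $u=2e_1$ and $x_1=f_1$. We construct $x_n$, $z_n$ and $\alpha_n$ so that the recursion in (4.1) holds with $\delta=\frac12$, and
$$x_n\notin F,\qquad z_n\ne x_n,\qquad d(z_n,T_0q)\le\|x_n-q\|\quad\text{for all }q\in F.\tag{5.1}$$

The construction proceeds in rounds $j=2,3,\dots$. Round $j$ starts at a point of $\operatorname{span}\{f_1,\dots,f_{j-1}\}$ with norm in $[\frac12,2]$. During the round we write $x_n=w+\xi$, where $\xi\neq0$ lies in that span and $w$ is orthogonal to it. Note that $\xi\perp F$. Each round has three phases.

*Phase 1.* Take $j$ steps with $\alpha_n=1-2^{-1/j}$ and $z_n=w+(1-2\alpha_n)\xi$. Then
$$x_{n+1}=\alpha_nu+(1-\alpha_n)w+(1-\alpha_n)^2\xi .$$
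So $w$ moves from $0$ to $e_1$ within $K_0$, and $\xi$ is divided by $4$. Since $\|w-P_{K_0}q\|\le\|w-q\|$, condition (5.1) holds. The weights used in this phase have sum at least $\frac12$.

In the other two phases we first specify a trial point $\hat z$ and set $x_{n+1}=\frac12(x_n+\hat z)$.

*Phase 2.* For each edge $[a_i,a_{i+1}]$ between $e_1$ and $e_j$ in turn, take $j$ steps with
$$\hat z=w+\frac2jh_i+\Big(1-\frac{500}j\|h_i\|^2\Big)\xi .$$
Then $w$ travels along the edges to $e_j$. Throughout this phase, $\|\xi\|\ge\frac18(1-250\cdot10^{-4})>\frac1{10}$.

The functional $\langle h_i,\cdot\rangle$ takes the values $0$ and $\pm\frac12\|h_i\|^2$ at the vertices of $K_i$. For $q\in F$ and $q'=P_{K_i}q$, we therefore have
$$\Big\|w+\frac2jh_i-q'\Big\|^2-\|w-q'\|^2=\frac4j\Big\langle h_i,\,w+\frac1jh_i-q'\Big\rangle\le\frac4j\|h_i\|^2 .$$
In passing from $x_n$ to $\hat z$, the squared norm of the component $\xi$ drops by at least $5\|h_i\|^2/j$. Since $\|w-q'\|\le\|w-q\|$, we obtain
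$$\|\hat z-q'\|^2\le\|x_n-q\|^2-\|h_i\|^2/j .$$

*Phase 3.* Take $j$ steps with $\hat z=R_jw+(1-1/j)\xi$. For $q\in F$,
$$\|\hat z-R_jq\|^2\le\|x_n-q\|^2-\|\xi\|^2/j .$$
Here $w$ moves from $e_j$ to $\cos^j\!\big(\frac{\pi}{2j}\big)f_j$, and $\cos^j\!\big(\frac\pi{2j}\big)\ge\frac12$ for $j\geq 2$. So the round ends at an admissible starting point for round $j+1$.

At each step of Phases 2 and 3, the final inequality has a positive margin independent of $q\in F$, and $F$ is bounded. Define $z_n$ by
$$x_{n+1}=\alpha_nu+\tfrac12(1-\alpha_n)(x_n+z_n).$$
As $\alpha_n\downarrow0$, this point tends to $\hat z$. We may thus choose $\alpha_n\in(0,1/j)$ so that $\|z_n-\hat z\|\le1/j$ and (5.1) holds.

The resulting weights tend to zero and have infinite sum. The sequence $\{x_n\}$ is bounded, and $\|z_n-x_n\|=O(1/j)$ in round $j$. Each existing coordinate of $\xi$ is reduced by a factor of at least $4$ per round, so the components $\xi$ tend weakly to $0$. The component $w$ lies in $F$ or in $\operatorname{span}\{e_j,f_j\}$. Hence all weak cluster points of $\{x_n\}$ lie in $F$. Both $0$ and $e_1$ occur, from the beginning and the end of Phase 1.

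*The mapping.* Put
$$Tx=T_0x\cup\{z_n:x_n=x\}.$$
Every iterate has finite support, and those of round $j$ have a nonzero $f_{j-1}$-coordinate. So no point is repeated infinitely often, and $T$ has compact values. By (5.1), $F(T)=F$, $Tq=T_0q$ for $q\in F$, and $T$ is $0$-demicontractive.

Finally, let $v_l\rightharpoonup v$, $v_l'\in Tv_l$ and $v_l-v_l'\to0$. If $v_l'\in T_0v_l$ infinitely often, then $v\in F$ by the demiclosedness of $I-T_0$. Otherwise $(v_l,v_l')=(x_{n_l},z_{n_l})$ for large $l$, and $n_l\to\infty$ because $z_n\neq x_n$ for each $n$. Then $v$ is a weak cluster point of the orbit, so again $v\in F$. Thus $I-T$ is demiclosed at zero. $\square$

## 6. Concluding Remarks

The endpoint condition makes the solution set convex and identifies the limit of (1.1) in advance. Convergence itself needs less. When each solution is an isolated point of its compact value, the limit paths of a bounded, slowly oscillating orbit with vanishing residuals can rest at only countably many points, and this forces the orbit to converge. The limit may depend on the starting point and the selections. It satisfies the local inequality (3.7), but need not be a solution nearest to $u$.

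Examples 5.2 and 5.3 show that the criterion needs both the isolation condition and slow oscillation. Two questions are left open. We do not know whether hemicompactness can be removed from Theorem 3.4(ii). We also do not know whether Theorem 4.1 holds in infinite dimensions for all weights satisfying Wittmann's condition $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$.
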